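\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\title{\LARGE\bf Characterizations of Topology-Independent Consensus Functions for Nonlinear Networked Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
We study the functions of the initial states on which $n$ agents with states in $\R^m$ can agree, whichever strongly connected graph links them. The protocols are time-invariant and $C^1$, have no auxiliary variables, and converge exponentially near a given consensus state. They may be designed separately for each graph. For $n\ge 12m+9$, we prove that a $C^2$ consensus function with invertible partial Jacobians that is reached on every directed ring has the local form
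\[
\chi(x)=(\Phi_1+\cdots+\Phi_n)^{-1}\big(\Phi_1(x_1)+\cdots+\Phi_n(x_n)\big).
\]
No symmetry is assumed. The statement is false when $n\ge3$ and $m\ge n^2+2$. Conversely, if its partial Jacobians at the consensus state are symmetric positive definite, a function of this form is reached locally on all strongly connected graphs and under arbitrary switching among them. For symmetric analytic functions and $C^\infty$ protocols, a single graph of diameter at least five forces $\chi$ to be the average in suitable local coordinates. For $m\ge2$, five cannot be replaced by four.
\end{abstract}

\section{INTRODUCTION}

Vehicles in a formation and sensors in a network often have to agree on a common value by exchanging information with their neighbors. Usually this value should be a prescribed function $\chi$ of the initial data, and it should not depend on which links happen to be available. It is therefore a basic question which functions can be prescribed.

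Olfati-Saber and Murray \cite{OM} formulated this task as the $\chi$-consensus problem. Wang, Shi, Xiao and Wang \cite{WSXW} treated linear systems with vector states. When all consensus states are equilibria, they showed that the consensus function has the form
\begin{equation}\label{lin}
\chi(x)=(F_1+\cdots+F_n)^{-1}(F_1x_1+\cdots+F_nx_n).
\end{equation}
They also proved convergence under arbitrary switching for a class of subsystems that share one consensus function. For nonlinear systems, this leads to the question of which consensus functions can be shared by different topologies.

Sufficient conditions are well known. Bauso, Giarr\'e and Pesenti \cite{BGP} and Cort\'es \cite{Cor} designed distributed protocols for classes of nonlinear means that include the power means. The paper \cite{Cor} also characterizes the vector fields that reach a given function, but does not determine the functions for which such a field can be distributed. Vector-valued examples appear in the zero-gradient-sum algorithms of Lu and Tang \cite{LT} and in Bregman consensus \cite{Sok}. The smooth designs rest on conserving a sum $\sum_i\Phi_i(x_i)$. In the scalar case, the resulting functions are the generalized quasi-arithmetic means, which Matkowski and P\'ales \cite{MP} characterized by a functional equation. Necessary conditions are known in other models, such as anonymous automata \cite{HOT} and linear time-invariant optimization algorithms \cite{VL}.

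Here we prove that conserving a sum is necessary. We consider time-invariant $C^1$ protocols without auxiliary variables that converge exponentially near a consensus state. Let $\chi$ be $C^2$ with invertible partial Jacobians, and let $n\ge12m+9$. If $\chi$ is reached on every directed ring, then locally it has the form (\ref{lin}) with nonlinear maps $\Phi_i$ in place of the matrices $F_i$ (Theorem \ref{main}). The agents may all be different, and the protocols on different rings may be unrelated. For symmetric positive definite partial Jacobians, this gives a necessary and sufficient condition for solvability on all strongly connected graphs, and under arbitrary switching (Corollary \ref{equiv}). To our knowledge, this converse to the known designs is new. It does not cover discontinuous protocols \cite{Cor} or protocols with auxiliary variables \cite{KTM}.

Section 2 fixes the model. Section 3 proves the structure theorem and shows that the number of agents it requires must grow with $m$. It also shows that, for scalar states and under slightly stronger assumptions, two rings are enough. Section 4 treats symmetric analytic functions on a single graph. Section 5 deals with switching, and Section 6 concludes. The graph notions are collected in the Appendix.

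\section{PRELIMINARIES}

Let $\mathcal G$ be a digraph on the agents $1,\dots,n$. An arc $i\to j$ means that agent $i$ reads the state $x_j\in\R^m$. Let $N_i$ consist of $i$ and the agents that it reads. The states $\one\otimes c$, $c\in\R^m$, are the {\it consensus states}. We work near one of them, which we translate to $0$. A {\it protocol} on $\mathcal G$ is a $C^1$ system
\[
\dot x_i=f_i(x),\qquad i=1,\dots,n,
\]
in which $f_i$ depends only on the $x_j$ with $j\in N_i$, and $f$ vanishes at the consensus states. We write $\partial_i$ for the partial Jacobian with respect to $x_i$, and $A=[A_{ij}]=Df(0)$. The unit vectors of $\R^n$ are denoted by $e_i$, and $\bar x=\frac1n\sum_ix_i$.

Throughout, $\chi$ is a $C^2$ map from a neighborhood of $0\in\R^{mn}$ to $\R^m$ with $\chi(\one\otimes c)=c$. Put $F_i=\partial_i\chi(0)$ and $F=[F_1,\dots,F_n]$, so that $\sum_iF_i=I$. We call $\chi$ {\it regular} if every $F_i$ is invertible. A protocol {\it solves the $\chi$-consensus problem} if
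\begin{itemize}
\item[(C1)] $0$ is an eigenvalue of $A$ of algebraic multiplicity $m$, and the other eigenvalues have negative real parts;
\item[(C2)] every solution starting near $0$ converges to $\one\otimes\chi(x(0))$.
\end{itemize}
Condition (C1) is the exponential convergence requirement. For linear systems it is the condition used in \cite[Section 3]{WSXW}.

\begin{lemma}\label{basic}
Under {\rm(C1)}, the equilibrium $0$ is Lyapunov stable, and solutions starting near it converge exponentially to consensus states. If {\rm(C2)} also holds, then
\begin{equation}\label{inv}
\sum_i\partial_i\chi(x)f_i(x)=0
\end{equation}
near $0$. Moreover, $FA=0$ and $\lim_{t\to\infty}e^{At}=\one\otimes F$.
\end{lemma}

\begin{proof}
Use the coordinates $c=x_1$ and $\delta=(x_i-x_1)_{i>1}$. Since $f$ vanishes for $\delta=0$, we have $\dot c=O(|\delta|)$ and $\dot\delta=\tilde A\delta+o(1)|\delta|$ as $x\to0$. The matrix $\tilde A$ is Hurwitz by (C1), which gives the first assertion. Points of one trajectory have the same limit, so (C2) gives (\ref{inv}). Differentiation at $0$ gives $FA=0$. Finally, $e^{At}x$ converges to a consensus state and $Fe^{At}x=Fx$.
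\end{proof}

We call $\chi$ {\it quasi-arithmetic} if there are $C^2$ maps $\Phi_1,\dots,\Phi_n$, defined near $0\in\R^m$ and having invertible Jacobians, such that
\begin{equation}\label{qa}
\Phi(\chi(x))=\sum_{i=1}^n\Phi_i(x_i)\ \text{ near }0,\qquad\text{where }\Phi=\sum_{i=1}^n\Phi_i .
\end{equation}
Then $D\Phi(\chi)\,\partial_i\chi=D\Phi_i(x_i)$. Hence $\Phi$ is locally invertible, and we may normalize the maps by $\Phi_i(0)=0$ and $D\Phi_i(0)=F_i$.

\begin{remark}\label{test}
If $\chi$ is quasi-arithmetic, then $(\partial_b\chi)^{-1}\partial_a\chi=D\Phi_b(x_b)^{-1}D\Phi_a(x_a)$ depends only on $x_a$ and $x_b$. This is a matrix form of Leontief's separability condition \cite{Leo}. The passage from separability to additivity is classical for scalar functions \cite{Leo,Gor}. Our main task is to derive separability from the dynamics.
\end{remark}

\section{THE STRUCTURE OF A COMMON CONSENSUS FUNCTION}

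\subsection{An Additive Time-invariant Quantity}

In the next two lemmas, $n\ge12m+9$, $\chi$ is regular, and on each directed ring a protocol solving the $\chi$-consensus problem has been chosen. Let $X\subset\R^m$ be a ball about $0$, so small that on $X^n$ all $\partial_i\chi$ are invertible and (\ref{inv}) holds for all these protocols. For a set $S$ of agents, put
\[
X_S=\{x\in X^n: x_i=0\text{ for }i\notin S\},\qquad p_i(x)=\partial_i\chi(x)F_i^{-1}.
\]

Consider one ring, and write $j^-\to j\to j^+$ for its arcs at $j$. Thus $f_j=f_j(x_j,x_{j^+})$ and $A_{jj}=-A_{jj^+}$. The equation $FA=0$ says that
\begin{equation}\label{K}
K=F_jA_{jj^+}
\end{equation}
does not depend on $j$. If $Kv=0$, then $A(e_1\otimes v)=0$, and (C1) gives $v=0$. So $K$ is invertible. It may vary arbitrarily from ring to ring.

Differentiate (\ref{inv}) with respect to $x_j$ at a point with $x_j=x_{j^+}=0$. We get
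\begin{equation}\label{probe}
Dp_j(x)[f(x)]\,F_j-p_j(x)K+\partial_{j^-}\chi(x)\,\partial_jf_{j^-}(x_{j^-},0)=0 .
\end{equation}
If also $x_{j^-}=0$, this becomes
\begin{equation}\label{probe0}
Dp_j(x)[f(x)]\,F_j+\big(p_{j^-}(x)-p_j(x)\big)K=0 .
\end{equation}
We would like to change $j^-$ in (\ref{probe0}) and keep everything else fixed. Changing the ring also changes $f(x)$ and $K$, but a dimension count gets around this.

\begin{lemma}\label{rest}
If $|T|=4$ and $x\in X_T$, then $p_a(x)=p_b(x)$ for all $a,b\notin T$.
\end{lemma}

\begin{proof}
Fix $x$, $a$ and $b$. We prove the equality one row at a time, so in this proof $p_j$ denotes one fixed row of the matrix $p_j$.

Let $T=\{t_1,\dots,t_4\}$, choose $t_0\notin T\cup\{a,b\}$, and put $T'=T\cup\{t_0\}$. Call a ring {\it admissible} if it contains the path $t_0\to t_1\to\cdots\to t_4$. On such a ring, $f_i(x)=0$ for $i\notin T'$. Hence $\theta=f(x)$ lies in a fixed space of dimension $5m$.

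For distinct $i,j\notin T'$, consider the homogeneous linear equation
\[
(E_{ij})\qquad Dp_j(x)[\theta]\,F_j+\big(p_i(x)-p_j(x)\big)K=0
\]
in the unknowns $(\theta,K)\in\R^{5m}\times\R^{m\times m}$. Its coefficients depend only on $\chi$ and $x$. By (\ref{probe0}), it is satisfied by the pair $(f(x),K)$ of every admissible ring that contains $i\to j$.

Now select arcs with pairwise disjoint sets of endpoints outside $T'\cup\{a,b\}$, one after another. At each step we require that the equation of the new arc is not a consequence of the earlier equations. Continue for as long as possible.

At most $6m$ arcs are selected. Indeed, at most $m$ of them have a row $p_i(x)-p_j(x)$ outside the span of the earlier such rows. For any other selected arc, subtracting a linear combination of the earlier equations eliminates $K$. The result is a condition on $\theta$ alone, which some earlier solution violates. So the projection of the solution space to the $\theta$-coordinates drops in dimension. This happens at most $5m$ times.

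Since $n\ge12m+9$, there remain two agents $i,j$ outside $T'\cup\{a,b\}$ and outside the selected arcs. The selection has stopped, so $(E_{ij})$ is a consequence of the selected equations. Take an admissible ring that contains the selected arcs and the arc $a\to j$. Its pair $(f(x),K)$ satisfies both $(E_{aj})$ and $(E_{ij})$. Therefore $(p_a(x)-p_i(x))K=0$, and $p_a(x)=p_i(x)$. In the same way, $p_b(x)=p_i(x)$.
\end{proof}

For a state $x$ with at most four nonzero components $x_i$, let $g(x)$ be the common value of the matrices $p_j(x)$ with $x_j=0$. It is invertible, and it is $C^1$ on each $X_T$ with $|T|\le4$. For $y\in X$, define the invertible matrix
\[
\omega_a(y)=g(e_a\otimes y)^{-1}\,\partial_a\chi(e_a\otimes y).
\]

\begin{lemma}\label{factor}
If $x\in X^n$ has at most three nonzero components, then
\[
\partial_a\chi(x)=g(x)\,\omega_a(x_a)\quad\text{for every }a .
\]
\end{lemma}

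\begin{proof}
If $x_a=0$, this is the definition of $g$, since $\omega_a(0)=F_a$. Otherwise $x\in X_S$ for some $S=\{s_1,s_2,a\}$. Fix a ring containing a path
\[
s_0\to s_1\to s_2\to a\to j\to k,
\]
and put $T=S\cup\{s_0\}$. At every $x\in X_S$, the vector $f(x)$ is tangent to $X_T$. On $X_T$ we have $p_j=p_k=g$. Thus (\ref{probe0}), applied to agent $k$, gives $Dg(x)[f(x)]=0$. Then (\ref{probe}), applied to agent $j$, gives
\[
\partial_a\chi(x)\,\partial_jf_a(x_a,0)=g(x)K .
\]
Hence $\partial_jf_a(x_a,0)$ is invertible, and on $X_S$ the matrix $g^{-1}\partial_a\chi$ depends only on $x_a$. Setting $x_{s_1}=x_{s_2}=0$ identifies it with $\omega_a(x_a)$.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge12m+9$, let $\chi$ be regular and $C^2$, and let $\mathcal F$ be a family of digraphs that contains all directed rings. The $\chi$-consensus problem is solvable, in the sense of {\rm(C1)--(C2)}, on every member of $\mathcal F$ if and only if
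\begin{enumerate}
\item[1)] $\chi$ is quasi-arithmetic;
\item[2)] on every member of $\mathcal F$, a linear protocol solves the consensus problem for the linear function $Fx$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Necessity}. Condition 2) follows from Lemma \ref{basic}.

To prove 1), take three agents $S=\{a,b,c\}$ and the vector-valued $1$-form $\Omega=\sum_{i\in S}\omega_i(x_i)\,dx_i$ on $X_S$. By Lemma \ref{factor}, $d\chi=g\,\Omega$ there. Hence $dg\wedge\Omega+g\,d\Omega=0$, so $d\Omega$ vanishes on pairs of vectors from the kernel of $\Omega$. For $v,w\in\R^m$, this kernel contains
\[
(v,\,-\omega_b^{-1}\omega_av,\,0)\quad\text{and}\quad(w,\,0,\,-\omega_c^{-1}\omega_aw).
\]
The value of $d\Omega$ on this pair is $d(\omega_a\,dx_a)(v,w)$. So $\omega_a\,dx_a$ is closed, and $\omega_a=D\Phi_a$ for a $C^2$ map $\Phi_a$ on $X$.

Fix any ring and put
\[
h(x)=\sum_iD\Phi_i(x_i)\,f_i(x_i,x_{i^+}).
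\]
By (\ref{inv}) and Lemma \ref{factor}, $h$ vanishes at all states with at most two nonzero components. Let $x^S$ be obtained from $x$ by setting the components outside $S$ to zero. Since $h$ is a sum of functions of two components, inclusion--exclusion gives
\[
h(x)=\sum_{|S|\le2}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\,h(x^{S'})=0\qquad\text{for all }x\in X^n .
\]
Thus $\sum_i\Phi_i(x_i)$ is constant along solutions in $X^n$. Solutions starting near $0$ stay in $X^n$ and converge to $\one\otimes\chi(x(0))$. This gives (\ref{qa}).

{\it Sufficiency}. Normalize $D\Phi_i(0)=F_i$. For a given member of $\mathcal F$, let $\dot x=Ax$ be the protocol in 2), and put
\[
f_i(x)=D\Phi_i(x_i)^{-1}F_i\,(Ax)_i .
\]
This is a protocol on the same digraph, and $Df(0)=A$. It conserves $\sum_i\Phi_i(x_i)$, because $FA=0$. By Lemma \ref{basic}, a solution starting near $0$ converges to some $\one\otimes c$ near $0$. Then $\Phi(c)=\sum_i\Phi_i(x_i(0))$, so $c=\chi(x(0))$.
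\end{proof}

\begin{remark}
The necessity proof is also global. Let $X$ be any simply connected domain containing $0$, and let $\chi:X^n\to X$ have invertible partial Jacobians everywhere. Suppose that the ring protocols are defined on $X^n$ and that (C2) holds for all initial states. Then the same argument gives maps $\Phi_i$ on $X$ for which (\ref{qa}) holds on all of $X^n$.
\end{remark}

The ring protocols themselves are determined up to one common map.

\begin{corollary}
Let $n\ge12m+9$, and let $\chi$ be regular and reached on every directed ring. Then each ring protocol solving the $\chi$-consensus problem has, near $0$, the form
\[
\frac{d}{dt}\Phi_i(x_i)=\psi(x_{i^+})-\psi(x_i),
\]
where $\psi$ does not depend on $i$.
\end{corollary}

\begin{proof}
Put $h_i=D\Phi_i\,f_i$ and $\psi_i(y)=h_i(0,y)$. Evaluate $\sum_jh_j=0$ at states with only $x_i$ nonzero, and then at states with only $x_i,x_{i^+}$ nonzero. This gives $h_i=\psi_i(x_{i^+})-\psi_{i^-}(x_i)$. Since $h_i(y,y)=0$, all $\psi_i$ coincide.
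\end{proof}

\subsection{A Method to Obtain the Invariant Quantity}

By Remark \ref{test}, the normalized maps $\Phi_i$ can be computed from $\chi$ alone.

\begin{method}\mbox{}
\begin{enumerate}
\item For each $a$, choose $b\ne a$, and let $\omega_a(y)$ be the value of $F_b(\partial_b\chi)^{-1}\partial_a\chi$ at $e_a\otimes y$.
\item Put $\Phi_a(y)=\int_0^1\omega_a(ty)\,y\,dt$.
\item Check whether these maps satisfy (\ref{qa}). If they do not, then $\chi$ is not quasi-arithmetic.
\end{enumerate}
\end{method}

\subsection{Two Examples}

\begin{example}
The weighted mean heading $\chi(x)=\arg\sum_jw_je^{\mathrm ix_j}$, with $m=1$ and $w_j>0$, satisfies
\[
\frac{\partial_a\chi}{\partial_b\chi}=\frac{w_a\cos(x_a-\chi)}{w_b\cos(x_b-\chi)} .
\]
For $x_a\ne x_b$, this depends on the other agents through $\chi$. By Remark \ref{test}, the mean heading is not quasi-arithmetic when $n\ge3$.
\end{example}

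The next example shows that the bound on $n$ in Theorem \ref{main} has to grow with $m$.

\begin{example}\label{large}
Let $n\ge3$ and $m=n^2+2$. Write $x_a=(\xi_a,\zeta_a,\eta_a)\in\R\times\R^{n^2}\times\R$, and let $e_{ab}$ be the unit vectors of $\R^{n^2}$. Put
\[
P(x)=\sum_{a,b}(e_{ab}^T\zeta_a)\,\xi_b,\qquad
\chi(x)=\Big(\bar\xi,\ \bar\zeta,\ \bar\eta+\frac{P(x)-P(\one\otimes\bar x)}{n}\Big).
\]
Here $F_i=I/n$. The $(\eta,\zeta)$ block of $(\partial_b\chi)^{-1}\partial_a\chi$ is $\sum_c(e_{ac}-e_{bc})^T\xi_c$, so $\chi$ is not quasi-arithmetic. We show that it is nevertheless reached on every directed ring.

Relabeling the agents and the $e_{ab}$ together, we may assume that $a^+=a+1$ modulo $n$. Let
\[
\dot\xi_a=\xi_{a+1}-\xi_a,\qquad \dot\zeta_a=M^T(\zeta_{a+1}-\zeta_a).
\]
With $u_{ab}=e_{ab}-e_{a-1,b}$ and $v_{ab}=e_{a,b-1}-e_{ab}$, we have
\[
\dot P=\sum_{a,b}\big((v_{ab}-Mu_{ab})^T\zeta_a\big)\,\xi_b .
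\]
The $u_{ab}$ with $b-a\notin\{-1,0,1\}$ are linearly independent. On their span $\mathcal D$, prescribe $Mu_{ab}=v_{ab}$.

This partial map has no complex eigenvector. Indeed, suppose that $\sum c_{ab}(v_{ab}-\lambda u_{ab})=0$, where $c_{ab}=0$ for $b-a\in\{-1,0,1\}$. Then
\[
c_{a,b+1}=(1+\lambda)c_{ab}-\lambda c_{a+1,b},
\]
and induction on $b-a$ gives $c=0$. So if $M_0$ is any extension and $C$ has kernel $\mathcal D$, the pair $(C,M_0)$ is observable. By the pole assignment theorem \cite{Won}, some extension $M=M_0+HC$ has all its eigenvalues equal to $1$.

For this $M$ we have $\dot P=\sum_ar_a(x_a,x_{a+1})$, with quadratic forms $r_a$ and $\sum_ar_a(c,c)=0$. By adding telescoping terms $q_{a+1}(x_{a+1})-q_a(x_a)$, with $q_a$ quadratic, we can make each $r_a(c,c)$ zero. Finally, put
\[
\dot\eta_a=\eta_{a+1}-\eta_a-r_a(x_a,x_{a+1}).
\]
This protocol satisfies (C1), and it conserves $\bar\xi$, $\bar\zeta$ and $n\bar\eta+P$. Hence its consensus function is $\chi$. Larger values of $m$ are obtained by appending coordinates that are simply averaged.
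\end{example}

\subsection{Scalar States}

For $m=1$, a maximum principle allows fewer agents, far fewer graphs, and undirected links.

\begin{theorem}\label{scalar}
Let $m=1$, and let $\chi$ be $C^3$ with all $F_i>0$. Suppose that $C^2$ protocols solve the $\chi$-consensus problem on all graphs of one of the following families:
\begin{enumerate}
\item[1)] all undirected paths through the $n$ agents, where $n\ge4$;
\item[2)] two directed rings such that no pair of agents is adjacent in both, where $n\ge5$.
\end{enumerate}
Then $\chi$ is quasi-arithmetic.
\end{theorem}

\begin{proof}
Call a pair of agents {\it separated} in a graph if no $N_i$ contains both. In either family, every pair is separated in some member. Let $\Psi$ be a $C^3$ function of $\chi$, and put $u_{ab}=\partial_a\partial_b\Psi$ for $a\ne b$. For a separated pair, differentiating $D\Psi\,f=0$ gives
\begin{equation}\label{transport}
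Du_{ab}[f]+\sum_{k:\,a\in N_k}u_{kb}\,\partial_af_k+\sum_{k:\,b\in N_k}u_{ak}\,\partial_bf_k=0 .
\end{equation}
Only mixed second derivatives of $\Psi$ occur in the two sums.

Fix $c$ near $0$. In this proof, let $A=Df(c\one)$, $w_i=\partial_i\chi(c\one)>0$ and $W=\mathrm{diag}(w_i)$. Then $A$ satisfies (C1), and $WA$ has zero row and column sums. On a path, it follows that $WA$ is symmetric, and (C1) makes its edge weights positive. On a ring, its arc weights are equal as in (\ref{K}), and they are positive because $\mathrm{tr}\,A<0$. In both cases, $y^TWAy<0$ unless $y$ is a multiple of $\one$, and
\[
q_{ak}:=w_kA_{ka}/w_a>0\ \text{ for }k\to a,\qquad\sum_{k\to a}q_{ak}=-A_{aa}.
\]

Put $v_{ab}=u_{ab}/(w_aw_b)$. At $c\one$, equation (\ref{transport}) expresses $v_{ab}$ as a convex combination, with positive coefficients, of the $v_{kb}$ with $k\to a$ and the $v_{ak}$ with $k\to b$. So the maximum of $v$ over all pairs passes from a separated pair to each of these neighboring pairs.

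This reaches all pairs. In case 1), $a$ and $b$ can be the ends of the path, with any third agent next to $a$. In case 2), start in a ring where the maximizing pair is separated, and move its members backwards one step at a time. Since $n\ge5$, every pair can be reached without the members becoming adjacent before the last step.

Taking $\Psi=\chi$, we obtain $\partial_a\partial_b\chi(c\one)=\gamma(c)w_aw_b$ for a $C^1$ function $\gamma$. Choose $h$ with $h''+\gamma h'=0$ and $h'>0$, and from now on let $\Psi=h\circ\chi$. Then all $u_{ab}$ vanish at the consensus states.

On the invariant level set $\chi=c$, put $\rho^2=\sum_iw_i(x_i-c)^2$. There we have $\sum_iw_i(x_i-c)=O(\rho^2)$. Hence $\dot\rho\le-\mu\rho$ for $\rho\le\varepsilon$, with $\mu,\varepsilon>0$ independent of the protocol and of $c$ near $0$. Let $\kappa$ be the supremum of $|v_{ab}|/\rho$ over all pairs and all points of this level set with $0<\rho\le\varepsilon$. It is finite.

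Along a solution of a protocol that separates $a$ and $b$, equation (\ref{transport}) gives
\[
|\dot v_{ab}-\alpha v_{ab}|\le(\alpha+C\varepsilon)\,\kappa\rho,\qquad \alpha=-A_{aa}-A_{bb}>0,
\]
with a uniform constant $C$. Multiplying by $e^{-\alpha t}$ and integrating over $t\ge0$, we get
\[
|v_{ab}(x)|\le\frac{\alpha+C\varepsilon}{\alpha+\mu}\,\kappa\,\rho(x).
\]
Taking $C\varepsilon<\mu$ forces $\kappa=0$. So all mixed derivatives of $\Psi$ vanish near $0$, and $h(\chi(x))=\sum_i\Phi_i(x_i)$. Here $\Phi_i'(0)=h'(0)F_i>0$, and the consensus states give $h=\sum_i\Phi_i$.
\end{proof}

\begin{remark}
The bound $n\ge4$ in case 1) is sharp. On a path with three agents and middle agent $1$, every such $\chi$ is reached by $\dot x_i=x_1-x_i$ for $i=2,3$ and $\dot x_1=-(\partial_1\chi)^{-1}\sum_{i>1}\partial_i\chi\,(x_1-x_i)$.
\end{remark}

\section{CONSENSUS PROBLEM UNDER COORDINATE TRANSFORMATION}

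In \cite[Section 4]{WSXW}, linear consensus systems are turned into average consensus systems by a similarity of the whole state space. We now show that a symmetric analytic consensus function becomes the average after each agent changes its own coordinates, provided that the graph has diameter at least five. One graph suffices, and there is no condition on its degrees or on $m$.

For a block matrix $M$ and a polynomial $P$ on $\R^{mn}$, write $L_MP(x)=DP(x)[Mx]$. {\it Symmetric} means invariant under permutations of the agents. We first prove an algebraic lemma.

\begin{lemma}\label{alg}
Let $\dot x=Ax$ solve the average consensus problem on a strongly connected digraph of diameter at least five. Let $P$ be a symmetric homogeneous polynomial of degree $k\ge2$. Suppose that $R=L_AP$ satisfies $\partial_i\partial_jR=0$ whenever $i$ and $j$ are at distance at least three. Then
\[
P(x)=\sum_i\phi(x_i)+q(\bar x)
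\]
for homogeneous polynomials $\phi,q$ of degree $k$.
\end{lemma}

\begin{proof}
Every symmetric quadratic form has this form, so let $k\ge3$. The block row and column sums of $A$ are zero.

Choose a shortest path $v_0,\dots,v_5$. Let class I consist of the agents within distance two of $v_0$, and class II of all others. Call $v_5$ the {\it remote agent} of class I, and $v_0$ that of class II. Every agent is at distance at least three from the remote agent of its class.

Let $\Pi$ exchange $x_a$ and $x_b$. Put $\Delta_{ab}Q=Q-Q\circ\Pi$ for functions and $\Delta_{ab}M=M-\Pi M\Pi$ for matrices. Since $P$ is symmetric, $\Delta_{ab}L_MP=L_{\Delta_{ab}M}P$. For distinct $a,b,c,d$ and a pair $\mathbf B=(B,B')$ of $m\times m$ matrices, put
\[
E_{ab,cd}(\mathbf B)=(e_a-e_b)(e_c-e_d)^T\otimes B+(e_c-e_d)(e_a-e_b)^T\otimes B'.
\]
With $\mathbf A_{ac}=(A_{ac},A_{ca})$, comparison of entries gives
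\begin{equation}\label{dd}
\Delta_{ab}\Delta_{cd}A=E_{ab,cd}(\mathbf A_{ac}-\mathbf A_{ad}-\mathbf A_{bc}+\mathbf A_{bd}).
\end{equation}

Let $\mathcal B$ be the linear space of pairs $\mathbf B$ for which $L_{E_{ab,cd}(\mathbf B)}P$ depends only on $x_a,x_b,x_c,x_d$. It does not depend on the choice of the four agents, and it is closed under exchanging $B$ and $B'$. The polynomial in question is symmetric in the remaining variables. To show that $\mathbf B\in\mathcal B$, it is therefore enough to show independence of one of them.

\smallskip
{\it Step 1: $\mathbf A_{ac}\in\mathcal B$ for all $a\ne c$.}
Let $a,b$ lie in one class. Let $l$ be its remote agent, and $d$ a neighbor of $l$. Then $\mathbf A_{ad}=\mathbf A_{bd}=0$, and $\partial_lR$ is independent of $x_a$ and $x_b$. For $c\notin\{a,b,d,l\}$ we get $\partial_l\Delta_{ab}\Delta_{cd}R=0$. By (\ref{dd}), $\mathbf A_{ac}-\mathbf A_{bc}\in\mathcal B$. For $c\in\{d,l\}$ this difference is zero.

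So the property $\mathbf A_{ac}\in\mathcal B$ is preserved when one member of $\{a,c\}$ is replaced by an agent of the same class. Such replacements lead from any pair to one of
\begin{equation}\label{three}
\{v_0,v_5\},\qquad\{v_0,v_2\},\qquad\{v_3,v_5\}.
\end{equation}
For these pairs, $\mathbf A_{ac}=0$.

\smallskip
{\it Step 2: a formula for the four-agent polynomials.}
Let $\mathbf B\in\mathcal B$. For a fifth agent $s$,
\[
E_{ab,cd}=E_{as,cd}-E_{bs,cd}=E_{ab,cs}-E_{ab,ds}.
\]
Setting $x_s=0$ in the corresponding polynomial identities shows that
\[
L_{E_{ab,cd}(\mathbf B)}P=H(x_a,x_c)-H(x_a,x_d)-H(x_b,x_c)+H(x_b,x_d).
\]
Here $H(z,y)$ is homogeneous of degree $k$, and $H(z,0)=H(0,y)=0$. By bilinearity, if $\lambda,\mu\in\R^n$ have zero sums and disjoint supports, then
\begin{equation}\label{bil}
P_\lambda\,B\,x_\mu+P_\mu\,B'x_\lambda=\sum_{a,c}\lambda_a\mu_cH(x_a,x_c),
\end{equation}
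where $P_\lambda=\sum_a\lambda_a\partial_aP$ and $x_\lambda=\sum_a\lambda_ax_a$.

Take $\lambda=e_1-2e_2+e_3$ and $\mu=e_4-2e_5+e_6$. Let $x_1,x_2,x_3$ and $x_4,x_5,x_6$ be arithmetic progressions. The left side of (\ref{bil}) is then zero, so $\partial_z^2\partial_y^2H=0$. Hence $\partial_z^2H(z,y)$ is linear in $y$.

At $\one\otimes z$, the tensor $\partial_a\partial_b\partial_cP$ depends only on which of its indices coincide. Hence there is a symmetric trilinear form $T(z)$ such that, for all $\alpha,\beta,\gamma\in\R^n$ with zero sums,
\[
D^3P(\one\otimes z)[\alpha\otimes u,\beta\otimes v,\gamma\otimes w]=\Big(\sum_a\alpha_a\beta_a\gamma_a\Big)\,T(z)[u,v,w].
\]
In (\ref{bil}), keep $\lambda$, and take $\mu=e_4-e_5$ and $x=\one\otimes z+(e_1-e_3)\otimes h+e_4\otimes y$. Then $x_\lambda=0$ and $x_\mu=y$. The terms quadratic in $h$ and linear in $y$ give
\begin{equation}\label{TH}
T(z)[h,h,By]=\partial_z^2H(z,y)[h,h].
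\end{equation}

\smallskip
{\it Step 3: removal of the additive part.}
The ranges of the blocks $A_{ac}$, $a\ne c$, span $\R^m$. Otherwise a nonzero row $\ell$ would annihilate all blocks of $A$. Then $\ell x_1$ would be conserved, contrary to average consensus.

By Step 1 and (\ref{TH}), $T(z)[\cdot,\cdot,w]$ is therefore a Hessian for every $w$. So $DT$ is symmetric in all four arguments, and $T=D^3\phi$ for a homogeneous polynomial $\phi$ of degree $k$.

Replace $P$ by $P-\sum_i\phi(x_i)$. This preserves the hypotheses and makes $T=0$. By (\ref{TH}), applied to $(B,B')$ and to $(B',B)$, we have $\partial_z^2H=\partial_y^2H=0$. Since $k\ge3$, it follows that $H=0$. Hence, by (\ref{dd}), $\Delta_{ab}\Delta_{cd}R=0$ for all distinct $a,b,c,d$. That is, $\Delta_{ab}R$ is symmetric in the variables other than $x_a,x_b$.

\smallskip
{\it Step 4: $R=0$.}
Call $\{a,c\}$ {\it null} if $\partial_a\partial_cR=0$. If $a,b$ lie in one class, then $\Delta_{ab}R$ is independent of the state of the remote agent. By Step 3, it is independent of every $x_c$ with $c\ne a,b$. So $\{a,c\}$ is null if and only if $\{b,c\}$ is null. It remains to check the pairs (\ref{three}). The first is null by hypothesis, and hence so is every pair that meets both classes.

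Take $(a,c,b)=(v_0,v_2,v_5)$. Since $\{b,c\}$ is null,
\[
Q:=\partial_a\partial_cR=\partial_a\partial_c\Delta_{ab}R .
\]
The first expression is independent of the variables of class II. The second is symmetric in all variables other than $x_a,x_b,x_c$, and these include $x_{v_3}$. So $Q$ depends only on $x_a$ and $x_c$.

The matrix $M=\Delta_{ab}A$ has zero block row and column sums, and its $c$-th block row and column vanish. Thus
\begin{equation}\label{second}
L_MP=\sum_{i,j}(\partial_iP-\partial_aP)\,M_{ij}\,(x_j-x_a)
\end{equation}
vanishes to second order on the subspace where all $x_i$ with $i\ne c$ are equal. The variable $x_c$ is free on this subspace, so $Q=0$ there. Hence $Q=0$ everywhere. The choice $(a,c,b)=(v_5,v_3,v_0)$, with the classes exchanged, treats the third pair.

All pairs are null, so $R=\sum_i\psi_i(x_i)$. By (\ref{second}) with $M=A$, the polynomial $R$ vanishes to second order at all consensus states. Hence $R=0$. Therefore $P$ is constant along $e^{At}x$, and $P(x)=P(\one\otimes\bar x)$.
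\end{proof}

\begin{theorem}\label{sym}
Let $\mathcal G$ be strongly connected with diameter at least five, and let $\chi$ be symmetric and analytic near $0$. A $C^\infty$ protocol on $\mathcal G$ solving the $\chi$-consensus problem exists if and only if there is an analytic local diffeomorphism $\Psi$ of $\R^m$ such that
\begin{equation}\label{ave}
\Psi(\chi(x))=\frac1n\sum_{i=1}^n\Psi(x_i)\quad\text{near }0 .
\end{equation}
\end{theorem}

\begin{proof}
{\it Sufficiency}. Run a linear average consensus protocol with balanced weights in the variables $\Psi(x_i)$.

{\it Necessity}. Symmetry gives $F_i=I/n$. Suppose that $\chi=\bar x+P+O(|x|^{k+1})$, where $P$ is homogeneous of degree $k\ge2$. The terms of degree $k$ in (\ref{inv}) give
\[
L_AP=-\frac1n\sum_if_i^{(k)},
\]
where $f_i^{(k)}$ is the Taylor term of $f_i$ of degree $k$. Any two agents in $N_i$ are at distance at most two. So Lemma \ref{alg} applies to each component of $P$. Since $P$ vanishes at consensus states, we get $P=\frac1n\sum_i\phi(x_i)-\phi(\bar x)$ for some homogeneous map $\phi$ of degree $k$.

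In the coordinates $y_i=x_i+\phi(x_i)$, the consensus function is $\bar y+O(|y|^{k+1})$. The graph, the symmetry and the matrix $A$ are unchanged. By induction, (\ref{ave}) holds for a formal power series $\Psi(y)=y+\cdots$.

For $\sigma(y)=\chi(y,0,\dots,0)$, this gives $\Psi\circ\sigma=\Psi/n$. The map $\sigma$ is analytic, and its linear part $I/n$ is a nonresonant contraction. By Poincar\'e's linearization theorem \cite[Chapter 5]{Arn}, such a map has a unique formal linearization tangent to the identity, and this series converges. Hence $\Psi$ is analytic.
\end{proof}

For $m\ge2$, the diameter bound cannot be lowered.

\begin{example}\label{four}
Take the undirected cycle on $0,\dots,8$ and add the edges $\{0,4\}$, $\{1,4\}$, $\{0,5\}$ and $\{4,8\}$. The diameter is four. For each $l$ there is an agent $o(l)$ with $\{0,4,l\}\subset N_{o(l)}$: take $o(2)=1$, $o(3)=4$, $o(6)=5$, $o(7)=8$, and $o(l)=0$ otherwise.

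Let $(S\xi)_i=\xi_{i+1}-\xi_{i-1}$ and $A_0=S-(e_0-e_4)(e_0-e_4)^T$, so that $A_0+A_0^T\le0$. If $v$ is an eigenvector of $A_0$ with a purely imaginary or zero eigenvalue, then $v_0=v_4$, and $v$ is an eigenvector of $S$. The eigenvalues of $S$ are distinct, so $v$ is a Fourier mode. Since $4$ and $9$ are coprime, $v$ is constant. Thus $A_0$ satisfies (C1).

For $x_i=(\xi_i,\eta_i)\in\R^2$, consider the protocol
\[
\dot\xi=A_0\xi,\qquad \dot\eta_i=(A_0\eta)_i+2(\xi_0-\xi_4)^2\sum_{l:\,o(l)=i}\xi_l .
\]
It satisfies (C1), and it conserves $\sum_i\xi_i$ and $\sum_i\eta_i+(\sum_i\xi_i)(\sum_i\xi_i^2)$. Its consensus function is therefore the symmetric polynomial map
\[
\chi(x)=\Big(\bar\xi,\ \bar\eta+\bar\xi\sum_i(\xi_i-\bar\xi)^2\Big).
\]
The lower left entry of $(\partial_b\chi)^{-1}\partial_a\chi$ is $18\,\bar\xi\,(\xi_a-\xi_b)$. By Remark \ref{test}, $\chi$ is not quasi-arithmetic. For $m>2$, append coordinates that are simply averaged.
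\end{example}

\section{CONSENSUS FUNCTIONS UNDER SWITCHING TOPOLOGIES}

Let $\mathcal G_s$ range over the strongly connected digraphs on the $n$ agents. On each, fix positive balanced weights $a^s_{ij}$. For a quasi-arithmetic $\chi$, normalized by $D\Phi_i(0)=F_i$, consider
\begin{equation}\label{sw}
\dot x_i=D\Phi_i(x_i)^{-1}\sum_ja^{s(t)}_{ij}(x_j-x_i).
\end{equation}
The signal $s(t)$ has finitely many switches on bounded intervals. Protocols of this type appear in \cite{BGP,Cor,LT}, and the Lyapunov function below is that of \cite[Section 5]{WSXW}.

\begin{theorem}\label{switch}
Let $\chi$ be quasi-arithmetic, with all $F_i$ symmetric positive definite. Then each subsystem of {\rm(\ref{sw})} solves the $\chi$-consensus problem. For every switching signal, solutions starting near $0$ converge exponentially to $\one\otimes\chi(x(0))$. The neighborhood and the rate do not depend on the signal.
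\end{theorem}

\begin{proof}
The weights are balanced, so $\sum_i\Phi_i(x_i)$ is constant. Hence so is $c=\chi(x)$. Put $\delta=x-\one\otimes c$. From $\sum_i(\Phi_i(x_i)-\Phi_i(c))=0$ we obtain $|F\delta|=o(1)|\delta|$ as $x\to0$. For $V=\sum_i\delta_i^TF_i\delta_i$, identity (\ref{bal}) gives
\[
\dot V=-\sum_{i,j}a^s_{ij}|\delta_i-\delta_j|^2+o(1)|\delta|^2 .
\]
The sum vanishes only on the consensus subspace, which meets the kernel of $F$ only at $0$. There are finitely many $s$, so $\dot V\le-\mu V$ near $0$ for some $\mu>0$. This proves the convergence.

For each linearized subsystem, the kernel of $F$ is an invariant complement of the consensus subspace, and $V$ is a strict Lyapunov function on it. This gives (C1).
\end{proof}

Combining Theorems \ref{main} and \ref{switch}, we obtain the following characterization.

\begin{corollary}\label{equiv}
Let $n\ge12m+9$, and let $\chi$ be $C^2$ with all $F_i$ symmetric positive definite. With solvability understood in the sense of {\rm(C1)--(C2)}, the following are equivalent:
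\begin{enumerate}
\item[1)] the $\chi$-consensus problem is solvable on every directed ring;
\item[2)] it is solvable on every strongly connected digraph;
\item[3)] it is solvable on all these digraphs by protocols that also reach $\chi(x(0))$ under arbitrary switching, for $x(0)$ near $0$;
\item[4)] $\chi$ is quasi-arithmetic.
\end{enumerate}
\end{corollary}

\section{CONCLUSIONS}

For time-invariant, exponentially convergent protocols without auxiliary variables, and for $n\ge12m+9$, a regular consensus function that is independent of the strongly connected topology comes from an additive conservation law. When the linear weights are symmetric positive definite, this condition is also locally sufficient, even under arbitrary switching. For symmetric analytic functions and $C^\infty$ protocols, one graph of diameter at least five gives the same structure, and this bound is sharp for $m\ge2$.

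Two questions remain open. First, the least number of agents needed in Theorem \ref{main} is known only to lie between the orders $\sqrt m$ and $m$. Second, for nonsymmetric functions with $m\ge2$, we do not know whether undirected graphs alone force the quasi-arithmetic form.

\section{APPENDIX: GRAPH NOTIONS}

A digraph is {\it strongly connected} if there is a directed path from each agent to every other agent. An undirected edge stands for two opposite arcs. Adjacency, distance, shortest paths and diameter always refer to the graph obtained by ignoring the directions.

A {\it directed ring} consists of a single directed cycle through all $n$ agents. Any family of vertex-disjoint directed paths is contained in a directed ring.

Weights $a_{ij}$, positive on the arcs and zero elsewhere, are {\it balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for each $i$. Every strongly connected digraph has such weights: choose a directed cycle through each arc, and add the indicator functions of these cycles. For balanced weights,
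\begin{equation}\label{bal}
2\sum_{i,j}a_{ij}\,\delta_i^T(\delta_j-\delta_i)=-\sum_{i,j}a_{ij}|\delta_i-\delta_j|^2 .
\end{equation}

\end{document}
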